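# Smooth Backfitting for Time-varying Additive Models from Sparse to Dense Designs: Pointwise Limit Laws and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-varying additive models describe a longitudinal response through functions of time and one covariate each. Zhang, Park and Wang showed that local linear smooth backfitting is asymptotically normal, with the oracle property, when the number of visits per subject has a bounded exponential moment. We remove this restriction. Our results concern a fixed interior point, a fixed number of twice continuously differentiable components, i.i.d. visit times and a positive continuous design density.

Under local conditions on pairs of visits, and rate conditions on the weights and bandwidths, we obtain a normal limit that depends on a roughness index $H\in[0,1]$ of the covariate path. The oracle property persists for $H>0$ and can fail for $H=0$. Under conditions on how often the path enters a small window, we also find the minimax rate over errors of bounded conditional variance, for arbitrary visit counts. With $N$ visits on each of $n$ subjects it is $(nN)^{-1/3}+n^{-2/(4+H)}$. Weighted smooth backfitting attains this rate without knowledge of $H$.

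Key Words: Smooth backfitting, oracle property, phase transition, minimax rate, longitudinal data.

## 1 Introduction

Additive models let each covariate act nonparametrically while keeping the dimension of the smoothing problem low. For a response process $Y(t)$ and covariate processes $\mathbf Z(t)=(Z_1(t),\dots,Z_d(t))^\top$, Zhang, Park and Wang (2013), henceforth ZPW, proposed the model

$$E\{Y(t)\mid \mathbf Z(t)=\mathbf z\}=\mu_0(t)+\sum_{k=1}^d\mu_k(t,z_k). \tag{1}$$

They estimated it by the smooth backfitting method of Mammen et al. (1999). Their Theorem 4 gives joint normality at the rate $(nEN)^{-1/3}$, where $n$ is the number of subjects and $N$ the number of visits per subject. It also gives the oracle property: each component is estimated as if the others were known. The theorem assumes that $Ee^N$ is bounded, which excludes dense sampling. All our references to their assumptions and theorems are to the manuscript of January 4, 2012.

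The passage from sparse to dense sampling is understood in several related problems. For a mean function, Cai and Yuan (2011) found the minimax rate, and Zhang and Wang (2016, 2018) gave limit laws and optimal subject weights. Hu et al. (2020) treated components of product form $\alpha_k(t)\beta_k(z_k)$, and Shimizu (2024) treated kernel regression with growing clusters. Jeon and Park (2020) studied smooth backfitting for Hilbertian responses with scalar covariates. Kim and Choi (2026) constructed confidence bands for smooth backfitting with independent data.

The closest result is that of Liebl (2019). For one time-invariant covariate and equal visit counts, he found that the rate changes to $n^{-2/5}$ at $N\asymp n^{1/5}$. We know of no corresponding theory for (1).

With a moving covariate, what matters is the number of distinct subjects whose paths enter the smoothing window. Rough paths enter it more often than smooth ones. Path irregularity plays a similar role in continuous-time density estimation (Castellana and Leadbetter (1986), Blanke and Bosq (2000)). We measure it by an index $H$. Under the conditions of Sections 3 and 4, with $N$ visits per subject, the picture is as follows.

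| Covariate | ZPW's limit holds for | Rate for larger $N$ | Oracle property for larger $N$ |
|---|---|---|---|
| Differentiable, $H=1$ | $N\ll n^{1/5}$ | $n^{-2/5}$ | holds |
| Rough, $0<H<1$ | $N\ll n^{(2-H)/(4+H)}$ | $n^{-2/(4+H)}$ | holds |
| Fresh noise at each visit, $H=0$ | $N\ll n^{1/2}$ | $n^{-1/2}$ | can fail |

The theorems also cover the transitions and arbitrarily unbalanced visit counts. As in ZPW, the error is centered only given the current covariate value, so the proofs cannot treat it as centered given the whole design.

Section 2 describes the model and the estimator, and Section 3 gives the limit theory. Section 4 treats tuning and minimax rates. Examples and a discussion follow in Sections 5 and 6. Assumptions and proofs are in the Appendix.

## 2 Methodology

### 2.1 Model

Subject $i$ has $N_i\ge1$ visits. The $N_i$ are nonrandom and may depend on $n$. Random counts independent of the other variables are handled by conditioning. At time $T_{ij}\in[0,1]$ we observe

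$$(\mathbf Z_{ij},Y_{ij})=\Phi(U_i,T_{ij},\epsilon_{ij})\in[0,1]^d\times\mathbb R . \tag{2}$$

Here $\Phi$ is measurable, and $(U_i)$, $(T_{ij})$, $(\epsilon_{ij})$ are mutually independent i.i.d. families. In ZPW, $U_i$ consists of the subject's trajectories and $\epsilon_{ij}$ is the measurement error.

We drop subscripts for a generic visit, and a prime marks a second visit of the same subject. The model is

$$Y=\mu_0(T)+\sum_{k=1}^d\mu_k(T,Z_k)+\delta,\qquad E(\delta\mid T,\mathbf Z)=0,\qquad E\{\mu_k(T,Z_k)\mid T\}=0. \tag{3}$$

The densities of $T$, $(T,Z_k)$ and $(T,Z_k,Z_l)$ are $p_T$, $p_k$ and $p_{kl}$, and $p_k(x|s)=p_k(s,x)/p_T(s)$. Throughout, $t,z_1,\dots,z_d\in(0,1)$ are fixed.

### 2.2 Smooth Backfitting

Take nonrandom weights $\omega_i>0$ with $\sum_i\omega_iN_i=1$, and write $\mathbb P_nf=\sum_i\omega_i\sum_jf_{ij}$. ZPW use equal weights. For a kernel $K$, let

$$K_h(x;z)=K\Big(\frac{x-z}{h}\Big)\Big/\int_0^1K\Big(\frac{y-z}{h}\Big)dy .$$

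Put $W=K_{h_0}(t;T)$, $K_k(x)=K_{h_k}(x;Z_k)$ and

$$\mathbf v_0=\Big(1,\frac{T-t}{h_0}\Big)^\top,\qquad \mathbf v_k(x)=\Big(1,\frac{T-t}{h_0},\frac{Z_k-x}{h_k}\Big)^\top,\qquad \phi_k=\mathbf v_kK_k .$$

Objects with index $0$ are regarded as constant functions of $x$, with $K_0\equiv1$. For $0\le k\ne l\le d$ define

$$\hat M_k(x)=\mathbb P_n[W\phi_k(x)\mathbf v_k(x)^\top],\qquad \hat M_{kl}(x,y)=\mathbb P_n[W\phi_k(x)\phi_l(y)^\top].$$

The estimator $\hat\theta$ minimizes, over $\mathcal H=\mathbb R^2\times L^2([0,1];\mathbb R^3)^d$,

$$Q(\theta)=\mathbb P_n\Big[W\int\Big\{Y-\sum_{k=0}^d\theta_k(x_k)^\top\mathbf v_k(x_k)\Big\}^2\prod_{k=1}^dK_k(x_k)\,d\mathbf x\Big] \tag{4}$$

subject to

$$\hat G_k\theta_k:=\int\hat M_{0k}(y)\theta_k(y)\,dy=0,\qquad 1\le k\le d. \tag{5}$$

The first row of (5) is ZPW's constraint. We add the second to identify the time slopes. The estimators $\hat\mu_0(t)$ and $\hat\mu_k(t,x)$ are the first entries of $\hat\theta_0$ and $\hat\theta_k(x)$.

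The smooth backfitting equations are

$$\hat M_k(x)\theta_k(x)+\sum_{l\ne k}\int\hat M_{kl}(x,y)\theta_l(y)\,dy=\mathbb P_n[W\phi_k(x)Y],\qquad 0\le k\le d. \tag{6}$$

The algorithm fixes $\theta_0=\hat M_0^{-1}\mathbb P_n[W\mathbf v_0Y]$ and starts from any components satisfying (5). Each cycle solves (6) for $\theta_1,\dots,\theta_d$ in turn. We write $\theta^{[r]}$ for the result of $r$ cycles.

## 3 Asymptotic Properties

We first establish existence and compare the estimator with the oracle. We then give the limit law and a standard error. Assumptions (A1)–(A7) are listed in the Appendix. The bandwidths satisfy $h_k/h\to c_k\in(0,\infty)$ for a sequence $h\to0$. The sampling plan enters through

$$a_n=\sum_i\omega_i^2N_i,\quad b_n=\sum_i\omega_i^2N_i(N_i-1),\quad \rho_n^2=\frac{a_n}h+b_n,\quad \lambda_n=\max_i\omega_i\Big(N_i+\frac1h\Big). \tag{7}$$

For equal counts and weights, $a_n=1/(nN)$ and $b_n=(1-1/N)/n$.

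**Theorem 1.** *Assume (A1)–(A5). There are constants $C<\infty$ and $0<c<1$ such that, with probability tending to one, (5) and (6) have a unique solution $\hat\theta$, it minimizes (4), and $\|\theta^{[r]}-\hat\theta\|\le C(1-c)^r\|\theta^{[0]}-\hat\theta\|$ for all $r$.*

Let $\tilde\mu_k$ be the oracle estimator, that is, the local linear smoother of $\mu_k(T,Z_k)+\delta$ on $(T,Z_k)$ with the same weights and bandwidths. Write $E_t$ for expectation given $T=t$. Let $g_k$ be the additive function satisfying

$$E_t\{g_k(\mathbf Z)f(\mathbf Z)\}=-E_t\{f(\mathbf Z)-f_k(Z_k)\mid Z_k=z_k\} \tag{8}$$

for all $f=f_0+\sum_{l=1}^df_l$ with $f_0$ constant and $f_l(Z_l)$ square integrable and centered under $E_t$. The proof of the next theorem shows that $g_k$ exists, is unique and is continuous.

**Theorem 2.** *Assume (A1)–(A5), which place no condition on the dependence within a subject beyond (2). Then*

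$$\hat\mu_k(t,z_k)-\tilde\mu_k(t,z_k)=\zeta_k+o_p(\rho_n+h^2)+O_p(\rho_n^2h^{-3/2}),$$

*where $\zeta_k=p_T(t)^{-1}\mathbb P_n[W\{g_k(\mathbf Z)\delta-\mu_k(T,Z_k)\}]=O_p(\rho_n)$.*

Whether $\zeta_k$ is negligible depends on the covariate path. In the following definition, limits are taken as $s,s'\to t$ with $s\neq s'$ and $x,x'\to z_k$. Bounds are required only for times near $t$.

**Definition.** Covariate $k$ has *roughness index* $H_k$ if one of the following holds.

- $H_k=1$. The law of $(Z_k'-Z_k)/(s'-s)$ given $(T,T',Z_k)=(s,s',x)$ converges weakly to that of a variable $D_k$.
- $0<H_k<1$. Given $(T,T')=(s,s')$, the pair $(Z_k,Z_k')$ has a density $f$. The quantity $|s-s'|^{H_k}f(x,x')$ is bounded, and it tends to a constant $q_k$ whenever also $|x-x'|/|s-s'|^{H_k}\to0$.
- $H_k=0$. Given $U$ and $T=s$, $Z_k$ has a density $f(x|U,s)$ bounded by a constant. The following random functions are mean square continuous at $(t,z_k)$:
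$$\Lambda_k(s,x)=f(x|U,s)E(\delta\mid U,T=s,Z_k=x),\qquad \Xi_k(s)=E\{g_k(\mathbf Z)\delta-\mu_k(T,Z_k)\mid U,T=s\}.$$

When $H_k>0$ we also require that $E(\delta\delta'\mid T=s,T'=s',Z_k=x,Z_k'=x')$ tend to a constant $\gamma_k$.

With $\kappa=\int u^2K(u)\,du$, define

$$\beta_k(x)=\frac\kappa2\big\{h_0^2\partial_t^2\mu_k(t,x)+h_k^2\partial_x^2\mu_k(t,x)\big\},\qquad V_k=\Big(\int K^2\Big)^2\frac{E_t(\delta^2\mid Z_k=z_k)}{c_0c_k\,p_k(t,z_k)} .$$

For $H_k=0$ put $I_k=\Lambda_k(t,z_k)/p_k(z_k|t)+\Xi_k(t)$. The variance constant due to repeated visits is

$$\Gamma_k=\begin{cases}\dfrac{\gamma_k}{c_k\,p_k(z_k|t)}\,E\displaystyle\iint K(u)K(u')\,(K*K)\Big(\frac{c_0}{c_k}(u'-u)D_k\Big)du\,du', & H_k=1,\\[3mm] \dfrac{\gamma_kq_k}{c_0^{H_k}p_k(z_k|t)^2}\displaystyle\iint\frac{K(u)K(u')}{|u-u'|^{H_k}}\,du\,du', & 0<H_k<1,\\[3mm] E I_k^2, & H_k=0.\end{cases}$$

Finally, let $\nu_k^2=a_nh^{-2}+b_nh^{-H_k}$.

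**Theorem 3.** *Let $\mathcal K\subset\{1,\dots,d\}$ and assume (A1)–(A7). For each $k\in\mathcal K$, suppose that covariate $k$ has index $H_k$, that $b_nh^{-H_k}/\nu_k^2\to\alpha_k$, and that*

$$h^2=O(\nu_k),\qquad \rho_n^2=o(h^{3/2}\nu_k),\qquad \lambda_n=o(h\nu_k). \tag{9}$$

*(i) We have*

$$\Big(\nu_k^{-1}\{\hat\mu_k(t,z_k)-\mu_k(t,z_k)-\beta_k(z_k)\}\Big)_{k\in\mathcal K}\xrightarrow{d}N(0,\Sigma),\qquad \Sigma_{kk}=(1-\alpha_k)V_k+\alpha_k\Gamma_k .$$

*For $k\ne l$, $\Sigma_{kl}=\alpha_kE(I_kI_l)$ if $H_k=H_l=0$, and $\Sigma_{kl}=0$ otherwise.*

*(ii) The difference $\nu_k^{-1}\{\hat\mu_k(t,z_k)-\tilde\mu_k(t,z_k)\}$ tends to zero in probability if $H_k>0$. If $H_k=0$, it converges in law to $N(0,\alpha_kE\Xi_k(t)^2)$.*

*(iii) Suppose $b_nh=o(a_n)$, and set $H_k=1$ and $\alpha_k=0$ throughout. Then (A6), (A7) and the index condition may be replaced by the requirement that, for some $1\le M_n=o(h\nu_k/\lambda_n)$,*

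$$E\{\delta^2;\ |\delta|>M_n,\ |T-t|\le h_0,\ |Z_k-z_k|\le h_k\}=o(h^2),\qquad k\in\mathcal K. \tag{10}$$

Section 4 shows that (9) can be met for any given component and any visit counts.

Part (iii) contains ZPW's setting. There $h=(nEN)^{-1/6}$, and $\max_iN_i\le2\log n$ with probability tending to one. Hence $b_nh=o(a_n)$, $\nu_k\sim(nEN)^{-1/3}$ and $\lambda_n=O(n^{-5/6})$. Their moment of order greater than three gives (10) with $M_n=n^{1/3}/\log n$.

Our constants differ from those displayed in their manuscript in three respects. The integral $\int K^2$ is squared, the variance is that of $\delta$, and the bias has no centering term. The first and third points can be checked for $d=1$, where $\hat\mu_1$ is a difference of two local linear smoothers. For $d=1$ and $D_1=0$ our variance agrees with that of Liebl (2019).

The variance can be estimated without knowing the regime. The estimators are linear in the responses, say $\hat\mu_k(t,z_k)=\sum_{i,j}\ell_{ij}Y_{ij}$ and $\hat\mu_0(t)=\sum_{i,j}\ell^0_{ij}Y_{ij}$. Following the sandwich idea of Liang and Zeger (1986) and the self-normalization of Kim and Zhao (2013), put

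$$\hat s_k^2=\sum_i\Big[\sum_j\{\ell_{ij}\hat\delta_{ij}-\ell_{ij}^0\hat\mu_k(t,Z_{ijk})\}\Big]^2,\qquad \hat\delta_{ij}=Y_{ij}-\hat\mu_0(t)-\sum_{l=1}^d\hat\mu_l(t,Z_{ijl}).$$

**Theorem 4.** *Under either set of conditions in Theorem 3, $\hat s_k^2/\nu_k^2\to\Sigma_{kk}$ in probability. If also $\Sigma_{kk}>0$ and $h^2=o(\nu_k)$, then $\{\hat\mu_k(t,z_k)-\mu_k(t,z_k)\}/\hat s_k\xrightarrow{d}N(0,1)$.*

## 4 Bandwidth Choice

Fix $k$, a number $H\in[0,1]$, and the joint law of the times and covariates. Let $\mathcal B_h$ be the window $\{|T-t|\le h,\ |Z_k-z_k|\le h\}$. We use the following conditions, the first two for all small $h$.

(D1) Two given visits of a subject both lie in $\mathcal B_h$ with probability at most $Ch^{4-H}$.

(D2) A subject has some visit in $\mathcal B_h$ with probability at most $Ch^H$, whatever its number of visits.

(D3) Near $(t,z_k)$, $p_k(x|s)$ has two jointly continuous derivatives in $s$.

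Roughness index $H$ implies (D1). No condition is placed on the roughness of the other covariates.

For $L>0$, let $\mathcal P$ consist of all models (2)–(3) with the given design law such that $E(\delta^2\mid T,T',\mathbf Z,\mathbf Z')\le L$ and each $\mu_l$ has continuous derivatives of orders zero to two bounded by $L$. Define $h_*\in(0,n^{-1/6}]$ by

$$h_*^4\sum_{i=1}^n\pi_i(h_*)=1,\qquad \pi_i(h)=\min(N_ih^2,h^H). \tag{11}$$

The *ideal tuning* takes $h_0=\dots=h_d=h_*$ and $\omega_i=h_*^4\pi_i(h_*)/N_i$. The quantity $(N_ih^2)^{-1}+(1-N_i^{-1})h^{-H}$ lies between $1/\pi_i(h)$ and $2/\pi_i(h)$. Hence this tuning gives

$$h_*^4\le a_nh_*^{-2}+b_nh_*^{-H}\le2h_*^4,\qquad \rho_n^2\le2h_*^4,\qquad\lambda_n\le2h_*^4. \tag{12}$$

Thus (A5) and (9) hold with $H_k=H$ for every array $(N_i)$. They still hold if the bandwidths are divided by $\log n$, which gives the undersmoothing used in Theorem 4.

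The following *data-driven tuning* does not use $H$.

- *Step 1*: Let $\hat\Pi(h)$ be the number of subjects with a visit in $\mathcal B_h$. Set all bandwidths equal to the smallest $\hat h\in\{1,1/2,1/4,\dots\}$ with $\hat h^4\hat\Pi(\hat h)\ge1$.
- *Step 2*: Let $\hat P(h)$ be the average over subjects of the fraction of their visits in $\mathcal B_h$. Round $\hat\Pi(\hat h)/\{2\hat P(\hat h)\}$ down to an integer power of two, $\hat F$.
- *Step 3*: Let $\hat m$ be the smallest solution of $\sum_i\min(N_i,m)=\hat F$. Use $\omega_i=\min(N_i,\hat m)/(N_i\hat F)$.

An estimator that is undefined is set to zero.

**Theorem 5.** *Assume (A1) and (A2), and let the counts $N_i\geq1$ be arbitrary.*

*(i) Under (D2) and (D3), there is $c>0$ such that, for large $n$, every estimator $\check\mu$ satisfies $\sup_{\mathcal P}P\{|\check\mu-\mu_k(t,z_k)|\ge ch_*^2\}\ge1/4$. This holds even if the other components are known to be zero.*

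*(ii) Under (D1), the ideally tuned estimator satisfies*

$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\mathcal P}P\{|\hat\mu_k(t,z_k)-\mu_k(t,z_k)|>Mh_*^2\}=0. \tag{13}$$

*(iii) Under (D1) and (D2), the data-driven estimator also satisfies (13).*

For equal counts, $h_*^2=\max\{(nN)^{-1/3},n^{-2/(4+H)}\}$. At this bandwidth, $\alpha_k=0$ if and only if $N=o(n^{(2-H)/(4+H)})$. This gives the table in Section 1.

## 5 Examples

**Example 1 (every $H\in(0,1]$ occurs).** Let $T$ be uniform and $Z_k(s)=\operatorname{dist}(\Theta_k+X_k(s),2\mathbb Z)$. Here $\Theta$ is independent of $X$, with uniform marginals and a positive continuous density on $(\mathbb R/2\mathbb Z)^d$. Let $X_k$ be a standard fractional Brownian motion of index $H_k<1$, or a line with integrable random slope, for which $H_k=1$. Let $\delta=w(T)+e$, where $w$ is a mean square continuous centered Gaussian process and $e$ is Gaussian noise, both independent of the design.

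Conditioning on $X$ gives (A1) and (A7). Conditions (A4) and (A6) are immediate, and (D3) holds because $p_k\equiv1$. For a line, $D_k$ is the slope with an independent random sign. In the fractional case the pair density is

$$\sum_{m\in\mathbb Z}\{\varphi_\sigma(x'-x+2m)+\varphi_\sigma(x'+x+2m)\},\qquad \sigma=|s-s'|^{H_k},$$

where $\varphi_\sigma$ is the $N(0,\sigma^2)$ density. So the index condition holds, with $q_k=(2\pi)^{-1/2}$ and $\gamma_k=\operatorname{Var}w(t)$.

Given $X$, the path meets $\mathcal B_h$ with probability at most a constant times $h$ plus a constant times the range of $X_k$ on $[t-h,t+h]$. This range has mean $O(h^{H_k})$, which gives (D2).

**Example 2 (failure of the oracle property).** Let $d=2$, let $T$ be uniform, and put $\varphi(x)=\sqrt2\cos\pi x$. Let $U=(S,w)$, where $S$ is a fair random sign and $w\sim N(0,1)$ is independent of $S$. Given $U$ and the times, the covariate vectors are i.i.d. with density

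$$1+\tfrac14\varphi(x_1)\varphi(x_2)+\tfrac14S\varphi(x_2).$$

Take $Y_{ij}=w_i$, equal counts $N\gg n^{1/2}$, equal weights and $h=n^{-1/4}$. Substitution in (8) shows that

$$g_1(\mathbf x)=-1+\varphi(z_1)\{\varphi(x_1)-4\varphi(x_2)\}/15 .$$

Hence $\Xi_1=-w\{1+S\varphi(z_1)/15\}\neq0$ and $I_1=-wS\varphi(z_1)/15$. By Theorem 3, $\hat\mu_1$ is not equivalent to the oracle, and $\sqrt n\,\hat\mu_1(t,z_1)\to N(0,\varphi(z_1)^2/225)$ in law.

This is not merely an effect of centering. If $\mu_2$ is known and the same method is applied with $d=1$, then $g_1=-1$ and $I_1=0$, so the error is $o_p(n^{-1/2})$. For $z_1\ne1/2$, not knowing $\mu_2$ therefore changes the order of the error.

## 6 Discussion and Conclusion

Under the conditions above, additional visits improve the rate for a component until $N$ reaches $n^{(2-H)/(4+H)}$. The threshold and the final rate depend only on the roughness of that component's own covariate. Among the cases of Theorem 3, the oracle property can fail only when $H=0$.

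Our results are pointwise. We have not extended the uniform expansions in ZPW's Theorems 2 and 3, and the limit laws are proved only for nonrandom tuning. The lower bound uses errors whose covariance depends on the covariate path, as ZPW's model allows. It does not exclude faster rates when the error process is known to be independent of the covariates.

## 7 Appendix

### 7.1 Assumptions and Basic Lemmas

(A1) The density of $(T,\mathbf Z)$ is continuous and positive on $[0,1]^{d+1}$.

(A2) $K$ is a symmetric Lipschitz density on $\mathbb R$ that vanishes outside $[-1,1]$.

(A3) $\mu_0\in C^2([0,1])$ and $\mu_1,\dots,\mu_d\in C^2([0,1]^2)$.

(A4) $E(\delta^2\mid T=s,\mathbf Z=\mathbf x)$ is continuous on $[0,1]^{d+1}$.

(A5) $h\to0$, $h_k/h\to c_k\in(0,\infty)$ for $0\le k\le d$, and $\rho_n=o(h)$.

(A6) $\varepsilon(M):=\operatorname{ess\,sup}E\{\delta^2\mathbf 1(|\delta|>M)\mid T,T',\mathbf Z,\mathbf Z'\}\to0$ as $M\to\infty$.

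(A7) For distinct $k,l\in\mathcal K$, the pair $(Z_k,Z_l')$ has a bounded density given $(T,T')$ near $(t,t)$.

Below, $c$ and $C$ are positive constants, $n$ is large, and $\mathbf e$ is the first unit vector. Conditional bounds given $T$ are needed only where $W\neq0$.

**Lemma 1.** *Let $f$ be a function of one visit.*

*(i) If $E(f^2\mid T)\le D$, then $E|WW'ff'|\le CD$ and $\sum_iE(\omega_i\sum_j|W_{ij}f_{ij}|)^2\le CD\rho_n^2$. In particular, $\operatorname{Var}\mathbb P_n[Wf]\le CD\rho_n^2$.*

*(ii) If $f(x)$ is Lipschitz in $x\in[0,1]$ and $E\{f(x)^2+h^2(\partial_xf(x))^2\mid T\}\le C/h$, then $\sup_x|(\mathbb P_n-E)[Wf(x)]|=O_p(\rho_n/h)$.*

*Proof.* The time $T'$ is independent of the first visit, so $E|WW'ff'|\le E(WW'f^2)\le D(EW)^2\le CD$. Also $E(W^2f^2)\le CD/h$. Expanding the square proves (i).

For (ii), let $R(x)$ be the centered average. Then

$$\sup R^2\le\int R^2+2\int|R\,\partial_xR|\le(1+h^{-1})\int R^2+h\int(\partial_xR)^2 .$$

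By (i), the right side has mean $O(\rho_n^2/h^2)$. □

Write (6) as $\hat A\theta=\hat Y$. Let $\hat G\theta=(\hat G_k\theta_k)_{k\ge1}$ and $\hat B=\hat A+\hat G^*\hat G$. The operator $\hat B$ is self-adjoint, and

$$(\hat B\theta)_k(x)=\hat M_k(x)\theta_k(x)+\sum_{l=0}^d\int\hat J_{kl}(x,y)\theta_l(y)\,dy .$$

Here $\hat J_{kl}=\hat M_{kl}$ for $k\ne l$, $\hat J_{00}=0$, and $\hat J_{kk}(x,y)=\hat M_{k0}(x)\hat M_{0k}(y)$ for $k\ge1$. Symbols without hats are built in the same way from $M_k=E\hat M_k$ and $M_{kl}=E\hat M_{kl}$.

**Lemma 2.** *Assume (A1), (A2) and (A5).*

*(i) $M_k$, $M_k^{-1}$ and $J_{kl}$ are uniformly bounded, and $\langle B\theta,\theta\rangle\ge c\|\theta\|^2$.*

*(ii) The quantities $\sup_x|\hat M_k(x)-M_k(x)|$, $\|\hat B-B\|$ and, for fixed $x$, $\|\hat J_{kl}(x,\cdot)-J_{kl}(x,\cdot)\|_{L^2}$ are all $O_p(\rho_n/h)$.*

*Proof.* The kernel $K_h(x;z)$ lies between $h^{-1}K((x-z)/h)$ and twice this value. Also $|\mathbf v_k|\le\sqrt3$ where $WK_k\ne0$. With (A1), this bounds $M_k$ and $J_{kl}$.

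Let $\mathbf v(\mathbf x)$ consist of $1$, $(T-t)/h_0$ and all the $(Z_k-x_k)/h_k$. For every $\mathbf x\in[0,1]^d$, each rescaled coordinate ranges over at least $[0,1]$ or $[-1,0]$. Hence

$$E\Big[W\mathbf v\mathbf v^\top\prod_kK_k(x_k)\Big]\succeq cI .$$

Integrating out the other coordinates gives $M_k\succeq cI$.

For $m\in\mathbb R^2$ write $\iota m=(m^\top,0)^\top$, and let $m_k=\int\iota^\top\theta_k$. The last display and orthogonality under Lebesgue measure give

$$\langle A\theta,\theta\rangle\ge c\Big\{\Big|\theta_0+\sum_{k\ge1}m_k\Big|^2+\sum_{k\ge1}\|\theta_k-\iota m_k\|^2\Big\}.$$

Since $G_k\iota m=M_0m$, we have $|m_k|\le C(|G_k\theta_k|+\|\theta_k-\iota m_k\|)$. This proves (i).

For (ii), Lemma 1(ii) handles $\hat M_k$. By Lemma 1(i), every entry of $\hat M_{kl}(x,y)$ has variance at most $C\rho_n^2/h^2$. Integrate over $y$ or over $(x,y)$, and bound operator norms by Hilbert–Schmidt norms. The kernel $\hat J_{kk}$ is a product of two such factors and obeys the same bound. □

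### 7.2 Proof of Theorem 1

By Lemma 2, with probability tending to one, $\hat B$ and all $\hat M_k(x)$ have their spectra in a fixed interval $[c,C]$. We work on this event from now on.

The criterion $Q(\theta)+|\hat G\theta|^2$ equals $\langle\hat B\theta,\theta\rangle-2\langle\hat Y,\theta\rangle$ up to a constant. Its unique minimizer is $\hat\theta=\hat B^{-1}\hat Y$.

Let $\tau_k(m)\in\mathcal H$ have block $0$ equal to $-m$, block $k$ equal to $\iota m$, and all other blocks zero. Adding $\tau_k(m)$ leaves $Q$ unchanged and changes $\hat G_k\theta_k$ by $\hat M_0m$. Therefore $\hat G\hat\theta=0$, and $\hat\theta$ minimizes (4) and solves (6). Conversely, any solution of (5)–(6) solves $\hat B\theta=\hat Y$. Since $\hat A\tau_k(m)=0$, we also have

$$\hat B^{-1}\hat G_k^*y=\tau_k(\hat M_0^{-1}y). \tag{14}$$

All kernels are continuous, so $\hat B^{-1}$ maps continuous elements to elements with continuous versions. We use these versions.

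Multiplying the $k$th equation in (6) by $\iota^\top$ and integrating shows that each update preserves (5). Put $u_r=\theta^{[r]}-\hat\theta$ and $\mathcal E(u)=\langle\hat Bu,u\rangle$. For the current error $u$, block $k$ of $\hat Bu$ vanishes just after the $k$th update, and block $0$ always vanishes. Each update thus minimizes $\mathcal E$ over its block, and

$$\mathcal E(u_{r-1})-\mathcal E(u_r)\ge c\|u_r-u_{r-1}\|^2,\qquad\|\hat Bu_r\|\le C\|u_r-u_{r-1}\|.$$

Hence $\mathcal E(u_r)\le C\{\mathcal E(u_{r-1})-\mathcal E(u_r)\}$, which gives geometric convergence. □

### 7.3 Proof of Theorem 2

*Step 1: residuals.* Let $\theta_l^\dagger(x)=(\mu_l+\beta_l,\ h_0\partial_t\mu_l,\ h_l\partial_x\mu_l)^\top$, evaluated at $(t,x)$. For $l=0$, omit the last entry and put $\beta_0=\kappa h_0^2\mu_0''(t)/2$. Define

$$r_l(x)=\mu_l(T,Z_l)-\theta_l^\dagger(x)^\top\mathbf v_l(x),\qquad\bar r_l=\int r_l(x)K_l(x)\,dx .$$

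Then $\eta:=\hat Y-\hat A\theta^\dagger$ equals $\eta^A+\eta^B$, where

$$\eta_l^A(x)=\mathbb P_n[W\phi_l(x)\delta],\qquad\eta_l^B(x)=\mathbb P_n\Big[W\phi_l(x)\Big\{r_l(x)+\sum_{m\ne l}\bar r_m\Big\}\Big].$$

Write $u=(T-t)/h_0$ and $v=(Z_l-x)/h_l$. Uniformly where $WK_l(x)\ne0$,

$$r_l(x)=\tfrac12h_0^2\partial_t^2\mu_l\,(u^2-\kappa)+h_0h_l\partial_t\partial_x\mu_l\,uv+\tfrac12h_l^2\partial_x^2\mu_l\,(v^2-\kappa)+o(h^2).$$

This polynomial is orthogonal to $1$, $u$ and $v$ under the weight $K(u)K(v)$. By (A1), the quantities $h^{-2}E[W\phi_l(x)r_l(x)]$ and $h^{-2}E[W\phi_l(x)r_m(y)K_m(y)]$, $m\ne l$, are therefore uniformly bounded and tend to zero at interior points. Dominated convergence and Lemma 1 give

$$\|\eta^A\|=O_p(\rho_nh^{-1/2}),\qquad\|\eta^B\|+|\eta_k^B(z_k)|+|\mathbb P_n[W\mathbf v_0\bar r_l]|=o_p(h^2). \tag{15}$$

*Step 2: an exact identity.* By (14),

$$\hat\theta-\theta^\dagger=\hat B^{-1}\eta-\sum_{l\ge1}\tau_l\big(\hat M_0^{-1}\mathbb P_n[W\mathbf v_0\{\mu_l(T,Z_l)-\bar r_l\}]\big). \tag{16}$$

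Define $\hat\jmath\in\mathcal H$ by $\hat\jmath_l(y)=\hat J_{kl}(z_k,y)^\top\hat M_k(z_k)^{-1}\mathbf e$, and put $\hat\psi=-\hat B^{-1}\hat\jmath$. For continuous $f\in\mathcal H$, evaluate the $k$th block of $\hat B(\hat B^{-1}f)=f$ at $z_k$. Self-adjointness gives

$$\mathbf e^\top(\hat B^{-1}f)_k(z_k)=\mathbf e^\top\hat M_k(z_k)^{-1}f_k(z_k)+\langle\hat\psi,f\rangle. \tag{17}$$

Thus, at $(t,z_k)$,

$$\hat\mu_k-\mu_k-\beta_k=\mathbf e^\top\hat M_k(z_k)^{-1}\eta_k(z_k)+\langle\hat\psi,\eta\rangle-\mathbf e^\top\hat M_0^{-1}\mathbb P_n[W\mathbf v_0\{\mu_k(T,Z_k)-\bar r_k\}]. \tag{18}$$

Step 1 also gives

$$\tilde\mu_k-\mu_k-\beta_k=\mathbf e^\top\hat M_k(z_k)^{-1}\eta_k^A(z_k)+o_p(h^2). \tag{19}$$

Let $\psi=-B^{-1}\jmath$ be the nonrandom counterpart of $\hat\psi$. By Lemma 2, $\|\psi\|\le C$ and $\|\hat\psi-\psi\|=O_p(\rho_n/h)$. By (3) and Lemma 1, $\mathbb P_n[W\mathbf v_0\mu_k(T,Z_k)]=O_p(\rho_n)$. Also $\hat M_0\to p_T(t)\operatorname{diag}(1,\kappa)$ in probability. Subtracting (19) from (18) yields

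$$\hat\mu_k-\tilde\mu_k=\mathbb P_n[W\langle\psi,\phi\rangle\delta]-\frac{\mathbb P_n[W\mu_k(T,Z_k)]}{p_T(t)}+o_p(\rho_n+h^2)+O_p(\rho_n^2h^{-3/2}),$$

where $\phi=(\phi_0,\dots,\phi_d)$.

*Step 3: the limit of $\psi$.* At interior points,

$$M_l(x)\to p_l(t,x)\operatorname{diag}(1,\kappa,\kappa),\qquad M_{lm}(x,y)\to p_{lm}(t,x,y)\operatorname{diag}(1,\kappa,0).$$

For index $0$, delete the corresponding covariate and third row or column. By dominated convergence, $\jmath\to\jmath_\infty$ in $\mathcal H$, and $B$ converges strongly to an operator $B_\infty\succeq cI$. With $\psi_\infty=-B_\infty^{-1}\jmath_\infty$,

$$\psi-\psi_\infty=-B^{-1}(\jmath+B\psi_\infty)\to0 .$$

The limit matrices are diagonal, so the blocks of $\psi_\infty$ are $\psi_l^\circ\mathbf e$ for scalar functions $\psi_l^\circ$. These are continuous, because the equation $B_\infty\psi_\infty=-\jmath_\infty$ has continuous kernels and a continuous right side.

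Test this equation against $(f_l\mathbf e)_l$, with $f_l$ as in (8). The constraint terms vanish, and what remains is (8) with $g_k=p_T(t)\sum_l\psi_l^\circ$. Two solutions of (8) coincide, since their difference is orthogonal to itself.

Jensen's inequality and (A1) give

$$E(\langle f,\phi\rangle^2\mid T)\le C\|f\|^2,\qquad f\in\mathcal H. \tag{20}$$

Moreover, $\int\psi_l^\circ K_l-\psi_l^\circ(Z_l)\to0$ uniformly. Hence $\Delta_n:=\langle\psi,\phi\rangle-g_k(\mathbf Z)/p_T(t)$ satisfies $E(\Delta_n^2\mid T)\to0$ uniformly. Lemma 1 now gives $\mathbb P_n[W\Delta_n\delta]=o_p(\rho_n)$ and $\zeta_k=O_p(\rho_n)$. □

### 7.4 Proof of Theorem 3

Abbreviate $K_k=K_k(z_k)$, and put $\bar W=W(1+K_k)$ and

$$\Psi_k=W\Big\{\frac{K_k\delta}{p_k(t,z_k)}+\frac{g_k(\mathbf Z)\delta-\mu_k(T,Z_k)}{p_T(t)}\Big\}.$$

Then $E\Psi_k=0$ and $|\Psi_k|\le C\bar W(1+|\delta|)$.

*Step 1: linearization.* We claim that $E(WW'K_kK_k')\le Ch^{-H_k}$. For $H_k=1$ this is Lemma 1(i). For $0<H_k<1$ the expectation is at most $CE(WW'|T-T'|^{-H_k})\le Ch^{-H_k}$. For $H_k=0$, condition on $U$.

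With (A6), it follows that

$$\sum_iE\Big\{\omega_i\sum_j\bar W_{ij}(1+|\delta_{ij}|)\Big\}^2\le C\nu_k^2. \tag{21}$$

In particular, $\eta_k^A(z_k)=O_p(\nu_k)$. Since $\rho_n\le\nu_k$, Theorem 2, (19) and (9) give

$$\hat\mu_k-\mu_k-\beta_k=\mathbb P_n\Psi_k+o_p(\nu_k),\qquad\hat\mu_k-\tilde\mu_k=\zeta_k+o_p(\nu_k).$$

*Step 2: covariances.* We have

$$\operatorname{Cov}(\mathbb P_n\Psi_k,\mathbb P_n\Psi_l)=a_nE(\Psi_k\Psi_l)+b_nE(\Psi_k\Psi_l').$$

By (A1) and (A4), $h^2E\Psi_k^2\to V_k$, and $E(\Psi_k\Psi_l)=O(1/h)$ for $k\ne l$. If $H_k>0$, then

$$E(\Psi_k\Psi_k')=\{\gamma_k+o(1)\}\,p_k(t,z_k)^{-2}E(WW'K_kK_k')+O(1).$$

Substitute $T=t+h_0u$, $T'=t+h_0u'$ and $Z_k=z_k+h_ky$. For $H_k=1$, weak and dominated convergence give

$$h_kE(WW'K_kK_k')\to p_T(t)^2p_k(z_k|t)\,E\iiint K(u)K(u')K(y)K\Big(y+\frac{c_0}{c_k}(u'-u)D_k\Big)dy\,du\,du'.$$

For $0<H_k<1$, note that $h_k/(h_0|u-u'|)^{H_k}\to0$ when $u\ne u'$. Dominated convergence, with the integrable bound $C|u-u'|^{-H_k}$, gives

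$$h_0^{H_k}E(WW'K_kK_k')\to p_T(t)^2q_k\iint K(u)K(u')|u-u'|^{-H_k}du\,du'.$$

In both cases $h^{H_k}E(\Psi_k\Psi_k')\to\Gamma_k$.

If $H_k=0$, mean square continuity gives $E(\Psi_k\mid U)\to I_k$ in $L^2$. Visits are independent given $U$, so $E(\Psi_k\Psi_l')\to E(I_kI_l)$ when $H_k=H_l=0$.

For the remaining pairs $k\ne l$, (A6) and (A7) give $E(\Psi_k\Psi_l')=O(1)$, while $b_n/(\nu_k\nu_l)\le h^{(H_k+H_l)/2}\to0$. The normalized covariance matrix therefore tends to $\Sigma$.

*Step 3: the Lindeberg condition.* Let $S_i=\omega_i\sum_j\Psi_{k,ij}$. For $M\ge1$ we have $|S_i|\le C(R_i+R_i^*)$, where

$$R_i=\omega_i\sum_j\bar W_{ij}\{1+\min(|\delta_{ij}|,M)\},\qquad R_i^*=\omega_i\sum_j\bar W_{ij}|\delta_{ij}|\mathbf 1(|\delta_{ij}|>M).$$

As in (21), $\sum_iE(R_i^*)^2\le C\varepsilon(M)\nu_k^2$.

Next, $R_i\le CMh^{-1}\omega_i\sum_jW_{ij}$. Each term of $R_i^2$ involves at most two visits. Their values of $W$ are at most $C/h$. The other values of $W$ are independent of that term and have bounded means. Hence $ER_i^3\le CM\lambda_nh^{-1}ER_i^2$. For every $\epsilon>0$, splitting according to whether $R_i\ge R_i^*$ gives

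$$\nu_k^{-2}\sum_iE\{S_i^2;\ |S_i|>\epsilon\nu_k\}\le\frac{CM\lambda_n}{\epsilon h\nu_k}+C\nu_k^{-2}\sum_iE(R_i^*)^2. \tag{22}$$

Let $n\to\infty$ and then $M\to\infty$. The Lindeberg–Feller theorem proves (i).

If $H_k>0$, then $\rho_n=o(\nu_k)$, which gives the first claim of (ii). If $H_k=0$, Steps 2 and 3 applied to $\zeta_k$ give the second.

In (iii), the argument of Lemma 1(i) bounds every two-visit contribution by $Cb_n/h=o(\nu_k^2)$. So (21) and the covariance limit remain valid. With $M=M_n$, condition (10) gives $\sum_iE(R_i^*)^2=o(\nu_k^2)$, and (22) again tends to zero. □

### 7.5 Proof of Theorem 4

Let $f=\hat\theta-\theta^\dagger$. By (15) and (16), $\|f\|=O_p(\rho_nh^{-1/2}+h^2)$. Since $\|\phi\|\le Ch^{-1/2}$ where $W\ne0$,

$$\Big|\int\hat M_{lm}(x,y)f_m(y)\,dy\Big|\le Ch^{-1/2}\|f\|\,\mathbb P_n[WK_l(x)].$$

Lemmas 1 and 2 give $\sup_x\mathbb P_n[WK_l(x)]=O_p(1)$ and $\sup_x|\eta_l(x)|=O_p(\rho_n/h+h^2)$. The equation $\hat Af=\eta$ then yields $\sup_x|f_l(x)|=o_p(1)$ for all $l$.

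Consequently, $\hat\delta_{ij}-\delta_{ij}$ and $\hat\mu_k(t,Z_{ijk})-\mu_k(T_{ij},Z_{ijk})$ are $o_p(1)$, uniformly over visits with $W_{ij}\ne0$. By (17),

$$\ell_{ij}=\omega_i\big[W\{\mathbf e^\top\hat M_k(z_k)^{-1}\phi_k(z_k)+\langle\hat\psi,\phi\rangle\}\big]_{ij},\qquad\ell_{ij}^0=\omega_i[W\mathbf e^\top\hat M_0^{-1}\mathbf v_0]_{ij}.$$

Thus the $(i,j)$ term in the definition of $\hat s_k^2$ differs from $\omega_i\Psi_{k,ij}$ by at most

$$\omega_i(1+|\delta_{ij}|)\big\{o_p(1)\bar W_{ij}+O_p(\rho_nh^{-3/2})W_{ij}+O_p(1)W_{ij}|\Delta_{n,ij}|\big\},$$

with random factors that do not depend on $(i,j)$. Let $\hat S_i$ be the inner sum in $\hat s_k^2$. By (21), Lemma 1 and (9), $\sum_i(\hat S_i-S_i)^2=o_p(\nu_k^2)$.

Finally, the Lindeberg condition and the variance limit imply $\sum_iS_i^2/\nu_k^2\to\Sigma_{kk}$ in probability, by truncation and Chebyshev's inequality. This proves the first claim. The second follows from Slutsky's lemma. □

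### 7.6 Proof of Theorem 5

*(i)* We use Le Cam's two-point method (Tsybakov (2009), Chapter 2). Put $h=h_*$. Take a smooth function $\chi\ge0$ supported in $[-1,1]$ with $\chi(0)=1$, and define

$$f(s,x)=\chi\Big(\frac{s-t}h\Big)\Big\{\chi\Big(\frac{x-z_k}h\Big)-m(s)\chi\Big(\frac{x-z_k}h-2\Big)\Big\},\qquad m(s)=\frac{\int\chi(y)p_k(z_k+hy|s)\,dy}{\int\chi(y)p_k(z_k+hy+2h|s)\,dy}.$$

Then $f(t,z_k)=1$, $E\{f(T,Z_k)\mid T\}=0$, and $f$ vanishes outside $\mathcal B_{3h}$. By (A1) and (D3), $f$ is uniformly bounded, and so are the derivatives of $h^2f$ up to order two.

For $\vartheta\in\{0,1\}$, let

$$Y_{ij}=(\vartheta\epsilon h^2+\sigma\xi_i)f(T_{ij},Z_{ijk}),$$

where the $\xi_i$ are i.i.d. $N(0,1)$ and independent of the design. Both models lie in $\mathcal P$ when the constants $\sigma$ and $\epsilon$ are small.

Given the design, the responses of subject $i$ are a function of $\vartheta\epsilon h^2+\sigma\xi_i$. They vanish unless the subject visits $\mathcal B_{3h}$. By (D2) and the union bound, this has probability at most $C\pi_i(h)$. The Kullback–Leibler divergence between the two models is therefore at most

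$$\frac{\epsilon^2h^4}{2\sigma^2}\sum_iC\pi_i(h)=\frac{C\epsilon^2}{2\sigma^2},$$

which is at most $1/2$ for small $\epsilon$. By Pinsker's inequality, the total variation distance is at most $1/2$. The two target values differ by $\epsilon h^2$, so (i) holds with $c=\epsilon/2$.

*(ii)* We prove more: the error is $O_p(h^2)$ uniformly over $\mathcal P$ for any nonrandom tuning with a common bandwidth $h\to0$ and

$$a_nh^{-2}+b_nh^{-H}\le Ch^4. \tag{23}$$

By (12), this includes the ideal tuning.

Under (23), $\rho_n=O(h^2)$, so Lemma 2 and the identity (18) apply. The quantities $\hat M_l$ and $\hat\psi$ depend only on the design. The other terms in (18) obey the following bounds, uniformly over $\mathcal P$.

- By (D1) and (23), $E|\eta_k^A(z_k)|^2\le Ch^4$.
- By Lemma 1 and (20), $\langle\psi,\eta^A\rangle$ and $\mathbb P_n[W\mathbf v_0\mu_k(T,Z_k)]$ are $O_p(\rho_n)$.
- The term $\langle\hat\psi-\psi,\eta^A\rangle$ is $O_p(\rho_n^2h^{-3/2})=O_p(h^{5/2})$.
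- Since $|\beta_l|\le Ch^2$, and $|r_l(x)|\le Ch^2$ where $WK_l(x)\ne0$, the remaining terms are $O_p(h^2)$.

This proves the claim.

*(iii)* Let $\Pi(h)=E\hat\Pi(h)$ and $P(h)=E\hat P(h)$, so that $P(h)\asymp h^2$. By (D1) and the Cauchy–Schwarz inequality, subject $i$ visits $\mathcal B_h$ with probability at least

$$\frac{\{N_iP(h)\}^2}{N_iP(h)+CN_i^2h^{4-H}}\ge c\,\pi_i(h).$$

By (D2), this probability is at most $\min\{N_iP(h),Ch^H\}$. Hence

$$\Pi(h)\asymp\sum_i\pi_i(h),\qquad \frac{\Pi(h)}{P(h)}\le\sum_i\min(N_i,Ch^{H-2}). \tag{24}$$

Consider a nonrandom $h\asymp h_*$. Then $\Pi(h)\asymp h_*^{-4}\to\infty$. Also $nP(h)\to\infty$, because (11) gives $h_*\ge n^{-1/4}$. Since $\operatorname{Var}\hat\Pi\le\Pi$ and $\operatorname{Var}\hat P\le P/n$, both $\hat\Pi/\Pi$ and $\hat P/P$ tend to one in probability.

For $M\ge1$, the function $h^4\sum_i\pi_i(h)$ is at least $M^4$ at $Mh_*$ and at most $M^{-4}$ at $h_*/M$. As $h^4\hat\Pi(h)$ is nondecreasing, $\hat h\in[h_*/M,2Mh_*]$ with probability tending to one, for a large fixed $M$. This interval contains boundedly many dyadic values. At each of them, the value $\hat F$ of Step 2 lies in $[\Pi/(5P),\Pi/P]$ with probability tending to one.

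Thus, with probability tending to one, $(\hat h,\hat F)$ belongs to a nonrandom set of bounded cardinality. By (24), each pair $(h,F)$ in this set has $h\asymp h_*$ and $F\asymp h^{-6}$, and Step 3 has a solution $m\le Ch^{H-2}$. The resulting weights satisfy $a_n\le1/F$ and $b_n\le m/F$, so (23) holds.

The selection depends only on the design. A union bound over the candidates proves (13). □

## Reference

Blanke, D. and Bosq, D. (2000). A family of minimax rates for density estimators in continuous time. *Stochastic Analysis and Applications*, 18:871–900.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *The Annals of Statistics*, 39:2330–2355.

Castellana, J. V. and Leadbetter, M. R. (1986). On smoothed probability density estimation for stationary processes. *Stochastic Processes and their Applications*, 21:179–193.

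Hu, L., Huang, T., and You, J. (2020). Unified statistical inference for a novel nonlinear dynamic functional/longitudinal data model. arXiv:2007.01784.

Jeon, J. M. and Park, B. U. (2020). Additive regression with Hilbertian responses. *The Annals of Statistics*, 48:2671–2697.

Kim, D. and Choi, C. (2026). Simultaneous inference for additive regression. arXiv:2610.41442.

Kim, S. and Zhao, Z. (2013). Unified inference for sparse and dense longitudinal models. *Biometrika*, 100:203–212.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika*, 73:13–22.

Liebl, D. (2019). Inference for sparse and dense functional data with covariate adjustments. *Journal of Multivariate Analysis*, 170:315–335.

Mammen, E., Linton, O. B., and Nielsen, J. P. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *The Annals of Statistics*, 27:1443–1490.

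Shimizu, Y. (2024). Nonparametric regression under cluster sampling. arXiv:2403.04766.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Zhang, X., Park, B. U., and Wang, J.-L. (2013). Time-varying additive models for longitudinal data. *Journal of the American Statistical Association*, 108:983–998. Manuscript version of January 4, 2012.

Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. *The Annals of Statistics*, 44:2281–2321.

Zhang, X. and Wang, J.-L. (2018). Optimal weighting schemes for longitudinal and functional data. *Statistics & Probability Letters*, 138:165–170.
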